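# A Note on a .8776-Approximation for 2-Catalog Segmentation with Half-Size Catalogs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized polynomial-time .8776-approximation algorithm for the joint version of 2-Catalog Segmentation when each catalog may hold at least half of the $n$ items. Xu, Ye and Zhang obtained .63 for this problem, and later .67. The new ratio matches that of Austrin, Benabbas and Georgiou for Max Bisection, and the proof uses their computer-verified rounding inequality. The same algorithm beats the greedy ratio $1/2$ whenever the catalog size is at least $.07n$.

**Keywords:** 2-Catalog Segmentation, Semidefinite Programming, Lasserre Hierarchy.

## 1 Introduction

An instance of the 2-Catalog Segmentation problem (2-CSP) of Kleinberg, Papadimitriou and Raghavan [7] consists of a set $A$ of $n$ items, a set $B$ of $m$ customers, and an integer $k$. Customer $j$ is interested in a set $S_j\subseteq A$. The task is to choose two catalogs $A_1,A_2\subseteq A$, each with at most $k$ items, that maximize
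$$\sum_{j\in B}\max\{|S_j\cap A_1|,\ |S_j\cap A_2|\}.$$

In graph terms, join item $i$ to customer $j$ when $i\in S_j$, and let $w(S,T)$ count the edges between $S$ and $T$. We then seek two catalogs and a partition $B=B_1\cup B_2$ that maximize $w(A_1,B_1)+w(A_2,B_2)$. The optimum is denoted by $w^{OPT}$. As in [11], (2-CSP$_{2k}$) is the case $n=2k$. The catalogs may overlap, and forbidding this gives Disjoint (2-CSP$_{2k}$).

Sending every customer the $k$ most popular items gives the ratio $1/2$ for all $k$ [7]. Dodis, Guruswami and Khanna [4] used semidefinite programming (SDP) to reach 0.56 for (2-CSP$_{2k}$) and 0.65 for the disjoint version. Xu, Ye and Zhang [11] raised these ratios to 0.63 and 0.73. The disjoint ratio was later improved to 0.7317 [9] and 0.7469 [10].

The ratio 0.63 comes from running both the greedy algorithm and a $\rho$-approximation for the disjoint version, which guarantees
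$$\min_{0\le t\le 1}\max\Big\{\frac1{2-t},\Big(1-\frac t{4-2t}\Big)\rho\Big\}=\frac{3\rho}{2+2\rho}\qquad(\tfrac12\le\rho\le1). \tag{1}$$
In their journal paper [12], Xu, Ye and Zhang relax the joint problem directly. They obtain 0.67 for $k=n/2$, and a ratio above $1/2$ for $k\ge n/3$. These are the best published bounds for the joint problem that we know of.

Max Bisection has seen more progress. Raghavendra and Tan [8] reached 0.85 using the Lasserre hierarchy, and Austrin, Benabbas and Georgiou [1] reached 0.8776; see [3] for the limits of this approach. Little of that gain survives in (1), which is below 0.702 at $\rho=0.8776$ and is only $3/4$ at $\rho=1$.

In this note we avoid that loss. Our main result is a randomized polynomial-time algorithm for (2-CSP$_{2k}$) whose expected value is at least $0.8776\,w^{OPT}$. For $k=\delta n\le n/2$ and any fixed $\epsilon>0$, its guarantee is
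$$\frac{2\rho\delta}{2\rho\delta+1-\rho}-\epsilon,$$
where $\rho>0.8776$ is the constant of [1]. For small $\epsilon$, this exceeds 0.826 at $k=n/3$ and exceeds $1/2$ for $k\ge0.07n$. We do not claim that these ratios are optimal.

We write the objective as a cut function on two copies of each item, plus a linear term. The rounding of [8] preserves marginals, and hence the linear term, but has the weaker guarantee for cuts. The rounding of [1] moves the marginals by amounts that vary from node to node, so its guarantee does not extend to the linear term.

The new step is to apply the cut guarantee also to the two copies of one item, although no edge joins them. When the copies are separated, the item can be placed in both catalogs or in neither without changing the cut function. This happens often enough to recover exactly a $\rho$ fraction of the linear term while controlling both catalog sizes.

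The other ingredients are known. Conditioning is due to Barak, Raghavendra and Steurer [2] and to [8], and biased threshold rounding to [8, 1]. Mixing the SDP solution with the identity matrix comes from [13, 14, 11], and shrinking an oversized solution from Frieze and Jerrum [5].

## 2 SDP relaxation and rounding for (2-CSP)

We assume $1\le k\le n/2$, since a larger $k$ is reduced to this case by adding $2k-n$ isolated items. Let $w_{ij}=1$ if $i\in S_j$ and $w_{ij}=0$ otherwise, and let $d_i=\sum_jw_{ij}$.

Give each item $i$ two copies $i'$ and $i''$. Let $U$ be the set of all $2n$ copies, and let $V=U\cup B$. We encode a solution by $x\in\{-1,1\}^V$, where
$$x_{i'}=1\iff i\in A_1,\qquad x_{i''}=-1\iff i\in A_2,\qquad x_j=-1\iff j\in B_1 .$$
Its value is
$$F(x)=\frac14\sum_{i\in A,\,j\in B}w_{ij}\big[(1+x_{i'})(1-x_j)+(1-x_{i''})(1+x_j)\big]. \tag{2}$$
Expanding the products gives, for every real vector $x$,
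$$F(x)=\frac14\sum_{i\in A,\,j\in B}w_{ij}\big[(1-x_{i'}x_j)+(1-x_{i''}x_j)\big]+\frac14\sum_{i\in A}d_i(x_{i'}-x_{i''}). \tag{3}$$
Some optimal solution has exactly $k$ items in each catalog. It therefore makes the following two polynomials vanish:
$$H_1=\sum_{i\in A}x_{i'}-(2k-n),\qquad H_2=\sum_{i\in A}x_{i''}+(2k-n).$$

Consider polynomials in $x$ modulo the relations $x_p^2=1$. A *solution of level $\lambda$* is a linear functional $L$ on the polynomials of degree at most $2\lambda$ such that
$$
\begin{aligned}
&L(1)=1,\\
&L(P^2)\ge0 &&\text{if }\deg P\le\lambda,\\
&L(H_1P)=L(H_2P)=0 &&\text{if }\deg P\le2\lambda-1 .
\end{aligned}\tag{4}
$$
Maximizing $L(F)$ subject to (4) is the Lasserre relaxation, an SDP of size $(n+m)^{O(\lambda)}$. Evaluation at the optimal solution above is feasible, so the SDP value satisfies $w^{SDP}\ge w^{OPT}$. As is customary, we ignore the arbitrarily small numerical errors in solving the SDP and in sampling normal variables.

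A solution of level $\lambda\ge2$ can be *conditioned* on a variable $x_q$. For $\sigma=\pm1$, the polynomial $J_\sigma=(1+\sigma x_q)/2$ equals its own square, so $L(J_1)$ and $L(J_{-1})$ are nonnegative and sum to 1. Choose $\sigma$ with probability $L(J_\sigma)$, and replace $L$ by the functional
$$P\mapsto L(J_\sigma P)/L(J_\sigma).$$
Since $J_\sigma P^2=(J_\sigma P)^2$, this is a solution of level $\lambda-1$. For $\deg P\le 2$, its expected value on $P$ is $L(P)$. (If $L(J_\sigma)=0$, then $L(J_\sigma P)=0$ by the Cauchy–Schwarz inequality.)

We next state the rounding result that we need. Let $\Phi$ be the standard normal distribution function. A *bias rule* is a polynomial-time procedure that maps each list $\mu_1,\dots,\mu_N\in(-1,1)$ with sum 0 to a list $r_1,\dots,r_N\in[-1,1]$ with sum 0. The rule has *guarantee $\rho$* if the following holds for every input, all positions $p\ne q$, and every number $X$ satisfying the triangle inequalities
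$$1+\sigma\mu_p+\tau\mu_q+\sigma\tau X\ge0\qquad(\sigma,\tau=\pm1). \tag{5}$$
If $\xi_p,\xi_q$ are jointly normal with mean 0, variance 1 and correlation
$$\frac{X-\mu_p\mu_q}{\sqrt{(1-\mu_p^2)(1-\mu_q^2)}},$$
then, with probability at least $\rho(1-X)/2$, exactly one of the events $\xi_p\ge\Phi^{-1}(\frac{1-r_p}2)$ and $\xi_q\ge\Phi^{-1}(\frac{1-r_q}2)$ occurs.

**Fact 1** (Austrin, Benabbas and Georgiou [1, Sections 3, 5 and 7]) *There is a bias rule with guarantee $\rho$ for a constant $\rho>0.8776$.*

The rule is the pairing procedure of [1, Section 5], and the verification of its constant in [1] is computer-assisted. We also use the classical bound on the maximal correlation of normal vectors.

**Fact 2** (see [6, Chapter 10]) *Let $Y,Z$ be jointly normal vectors with nonsingular covariance matrices $\Sigma_Y,\Sigma_Z$ and cross-covariance matrix $\Sigma_{YZ}$. For bounded measurable functions $f_1,f_2$,*
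$$|\mathrm{Cov}(f_1(Y),f_2(Z))|\le\big\|\Sigma_Y^{-1/2}\Sigma_{YZ}\Sigma_Z^{-1/2}\big\|\,\sqrt{\mathrm{Var}f_1(Y)\,\mathrm{Var}f_2(Z)},$$
*where $\|\cdot\|$ is the operator norm.*

Fix a bias rule with guarantee $\rho\in(0,1)$, a number $\theta\in(0,1)$ and a positive integer $\ell$. The algorithm is as follows.

1. **SDP Solving:** Find a solution $L_0$ of level $\ell+1$ that maximizes $L_0(F)$.

2. **Conditioning:** Choose $T$ uniformly from $\{0,\dots,\ell-1\}$. Condition $T$ times, each time on $x_q$ for a fresh uniformly random $q\in U$. Call the result $L$; it has level at least 2. For $p,q\in V$, put
$$\mu_p=\theta L(x_p),\qquad X_{pq}=\theta^2L(x_px_q)\ \ (p\ne q),\qquad X_{pp}=1,$$
and let $C=X-\mu\mu^{\top}$.

3. **Bias Selection:** Form a list containing $\ell m$ entries equal to $\mu_p$ for each $p\in U$, and the two entries $\mu_j,-\mu_j$ for each $j\in B$. Its sum is 0 because $L(H_1+H_2)=0$. Apply the bias rule to this list. For $j\in B$, let $r_j$ be the output at the entry $\mu_j$. Independently for each $p\in U$, let $r_p$ be the output at one of its $\ell m$ entries, chosen uniformly.

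4. **Randomized Rounding:** Draw $g\sim N(0,C)$ independently of $r$. For $p\in V$, set
$$\hat x_p=\begin{cases}1&\text{if } g_p\ge\sqrt{C_{pp}}\;\Phi^{-1}\big(\frac{1-r_p}2\big),\\-1&\text{otherwise.}\end{cases}$$
Let $B_1=\{j\in B:\hat x_j=-1\}$ and $B_2=B\setminus B_1$.

5. **Catalog Selection:** For $s=1,2$, let $A_s$ consist of $k$ items with the most neighbors in $B_s$. ■

Write $w=w(A_1,B_1)+w(A_2,B_2)$ for the value of the output, and define
$$c_{pq}=L(x_px_q)-L(x_p)L(x_q),\qquad \Delta=\frac1{4n^2}\sum_{p,q\in U}|c_{pq}|.$$
The matrix $c=(c_{pq})_{p,q\in V}$ is positive semidefinite by (4). Hence
$$C=\theta^2c+(1-\theta^2)I\succeq(1-\theta^2)I, \tag{6}$$
and Step 4 is well defined.

The first lemma is the conditioning argument of [2, 8].

**Lemma 1** *The functional produced by Step 2 satisfies $\mathrm E[L(F)]=w^{SDP}$ and $\mathrm E[\Delta]\le1/\sqrt\ell$.*

*Proof.* The first claim holds because $F$ has degree 2.

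For the second, continue the process for $\ell$ steps, obtaining $L_0,\dots,L_\ell$. Let $c^t$ be the matrix $c$ formed from $L_t$, and let
$$\Psi_t=\frac1{2n}\sum_{p\in U}L_t(x_p)^2\in[0,1].$$
If $|L_t(x_q)|<1$, conditioning on $x_q$ with outcome $\sigma$ changes $L_t(x_p)$ by $\sigma c^t_{pq}/(1+\sigma L_t(x_q))$. This change has mean 0 and second moment
$$\frac{(c^t_{pq})^2}{1-L_t(x_q)^2}\ge(c^t_{pq})^2.$$
If $|L_t(x_q)|=1$, both the change and $c^t_{pq}$ are 0. Therefore
$$\mathrm E[\Psi_{t+1}]-\mathrm E[\Psi_t]\ge\mathrm E\Big[\frac1{4n^2}\sum_{p,q\in U}(c^t_{pq})^2\Big].$$
The left sides sum to at most 1 over $t=0,\dots,\ell-1$. The average of the right sides is thus at most $1/\ell$, and the Cauchy–Schwarz inequality gives the claim. ■

Below, $\mathrm E_L$ and $\Pr_L$ refer to the randomness of Steps 3 and 4, with $L$ fixed.

**Lemma 2** *For all distinct $p,q\in V$,*
$$\Pr\nolimits_L[\hat x_p\ne\hat x_q]\ \ge\ \rho\,\frac{1-X_{pq}}2\ \ge\ \rho\,\frac{|\mu_p-\mu_q|}2. \tag{7}$$
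*Moreover,*
$$\frac14\sum_{i,j}w_{ij}\big[(1-X_{i'j})+(1-X_{i''j})\big]+\frac14\sum_id_i(\mu_{i'}-\mu_{i''})\ \ge\ \theta^2L(F) \tag{8}$$
*and*
$$\Big|\sum_{p\in U}\mathrm E_L[\hat x_p]\Big|\le\frac2\ell. \tag{9}$$

*Proof.* For $\sigma,\tau=\pm1$, the polynomials $1+\sigma x_p$, $1+\tau x_q$ and their product are positive multiples of their own squares. So $L$ is nonnegative on all three. Writing $1+\sigma\theta x_p=\theta(1+\sigma x_p)+(1-\theta)$, and likewise for $q$, we get
$$
\begin{aligned}
1+\sigma\mu_p+\tau\mu_q+\sigma\tau X_{pq}
&=L\big((1+\sigma\theta x_p)(1+\tau\theta x_q)\big)\\
&\ge\theta^2L\big((1+\sigma x_p)(1+\tau x_q)\big)\ \ge\ 0 .
\end{aligned}\tag{10}
$$
Thus (5) holds with $X=X_{pq}$. The variables $g_p/\sqrt{C_{pp}}$ and $g_q/\sqrt{C_{qq}}$ have exactly the correlation in the definition of the guarantee. The guarantee therefore applies whichever entries are chosen in Step 3, and this proves the first inequality in (7). The second follows from (10) with $\tau=-\sigma$.

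To obtain (8), apply (10) to each product in (2), sum, and expand as in (3).

Finally, the outputs of the bias rule sum to 0, and the $2m$ customer entries contribute at most $2m$ in absolute value. The other entries contribute $\ell m\sum_{p\in U}\mathrm E_L[r_p]$. Since $\mathrm E_L[\hat x_p]=\mathrm E_L[r_p]$, we obtain (9). ■

## 3 Approximation for (2-CSP$_{2k}$) and for smaller catalogs

Step 5 chooses the best catalogs for the partition $(B_1,B_2)$. To bound $w$ from below, it is therefore enough to exhibit good fractional catalogs of nearly the right size. These appear only in the analysis.

Fix $L$. For $i\in A$, let
$$e_i=\frac{\mu_{i'}-\mu_{i''}}2,\qquad \pi_i=\Pr\nolimits_L[\hat x_{i'}\ne\hat x_{i''}].$$
Applying (7) to the two copies of $i$ gives the key inequality
$$\pi_i\ge\rho|e_i|. \tag{11}$$
Define the random variables
$$v_i=\frac{\hat x_{i'}+\hat x_{i''}}2,\qquad u_i=\begin{cases}\rho e_i/\pi_i&\text{if }\hat x_{i'}\ne\hat x_{i''},\\0&\text{otherwise.}\end{cases}$$
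If $\pi_i=0$, then $e_i=0$ and we take $u_i=0$. In all cases
$$\mathrm E_L[u_i]=\rho e_i. \tag{12}$$
The fractional catalogs and their sizes are
$$a_i=\frac{1+u_i+v_i}2,\qquad b_i=\frac{1+u_i-v_i}2,\qquad K_1=\sum_{i\in A}a_i,\qquad K_2=\sum_{i\in A}b_i .$$
Their value is
$$\hat w=\sum_{i\in A}a_i\,w(\{i\},B_1)+\sum_{i\in A}b_i\,w(\{i\},B_2).$$

**Lemma 3** *All $a_i$ and $b_i$ lie in $[0,1]$, and $\mathrm E[\hat w]\ge\rho\theta^2w^{OPT}$.*

*Proof.* By (11), $|u_i|\le1$. Also $|v_i|\le1$, and $u_i\neq0$ forces $v_i=0$. Hence $|u_i\pm v_i|\le1$, which is the first claim.

Define $z\in\mathbb R^V$ by $z_{i'}=v_i+u_i$, $z_{i''}=v_i-u_i$ and $z_j=\hat x_j$. Then $a_i=(1+z_{i'})/2$ and $b_i=(1-z_{i''})/2$, so $\hat w=F(z)$ by (2). We have $z_{i'}+z_{i''}=\hat x_{i'}+\hat x_{i''}$ and $z_{i'}-z_{i''}=2u_i$. Thus (3) gives
$$\hat w=\frac14\sum_{i,j}w_{ij}\big[(1-\hat x_{i'}\hat x_j)+(1-\hat x_{i''}\hat x_j)\big]+\frac12\sum_id_iu_i .$$
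By (7), $\mathrm E_L[1-\hat x_p\hat x_j]\ge\rho(1-X_{pj})$ for $p\in U$ and $j\in B$. By (12), the last term has expectation exactly $\frac\rho4\sum_id_i(\mu_{i'}-\mu_{i''})$, whatever the signs of its summands.

So $\mathrm E_L[\hat w]$ is at least $\rho$ times the left side of (8), and hence at least $\rho\theta^2L(F)$. Averaging over $L$ and using Lemma 1 finishes the proof. ■

We now show that both sizes are close to
$$\kappa=\frac n2-\rho\theta\Big(\frac n2-k\Big).$$
Note that $\kappa\ge k$, with equality when $n=2k$.

**Lemma 4** *For $s=1,2$,*
$$\mathrm E\big[(K_s-\kappa)^2\big]\le\frac n2+\frac{n^2}{(1-\theta^2)\sqrt\ell}.$$

*Proof.* We treat $K_1$; the same argument applies to $K_2$. Fix $L$. From $L(H_1)=L(H_2)=0$ we get $\sum_ie_i=\theta(2k-n)$. Hence, by (12) and (9),
$$\big|\mathrm E_L[K_1]-\kappa\big|=\frac12\Big|\sum_i\mathrm E_L[v_i]\Big|\le\frac1{2\ell}\le\frac12 .$$

The variable $a_i$ is a $[0,1]$-valued function of $Y_i=(g_{i'},g_{i''})$ and $(r_{i'},r_{i''})$. Let $f_i(Y_i)$ be its average over $(r_{i'},r_{i''})$. The $r_p$ are independent of one another and of $g$. So for distinct items $i$ and $h$,
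$$\mathrm{Cov}_L(a_i,a_h)=\mathrm{Cov}_L(f_i(Y_i),f_h(Y_h)).$$
By (6), the covariance matrices of $Y_i$ and $Y_h$ have all eigenvalues at least $1-\theta^2$, and their cross-covariance matrix has entries $\theta^2c_{pq}$. A $[0,1]$-valued variable has variance at most $1/4$. Fact 2 therefore yields
$$|\mathrm{Cov}_L(a_i,a_h)|\le\frac1{4(1-\theta^2)}\sum_{p\in\{i',i''\}}\ \sum_{q\in\{h',h''\}}|c_{pq}| .$$
Summing over ordered pairs of distinct items and adding the $n$ variances, we obtain
$$\mathrm{Var}_L(K_1)\le\frac n4+\frac{n^2\Delta}{1-\theta^2}.$$
Now add $(\mathrm E_L[K_1]-\kappa)^2\le\frac14\le\frac n4$, average over $L$, and apply Lemma 1. ■

The next lemma takes the place of the bound (1).

**Lemma 5** *Suppose there is a bias rule with guarantee $\rho\in(0,1)$. For every fixed $\epsilon\in(0,1)$, there is a randomized polynomial-time algorithm that, on every instance of (2-CSP) with $\delta=k/n\le1/2$, returns a solution of expected value at least $(R-\epsilon)\,w^{OPT}$, where*
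$$R=\frac{2\rho\delta}{2\rho\delta+1-\rho}.$$

*Proof.* Choose a rational $\eta$ with $0<\eta\le(1-\rho)\epsilon/7$. If $n<1/\eta^2$, solve the instance exactly by trying all pairs of catalogs. Otherwise run the algorithm of Section 2 with $\theta=1-\eta$ and $\ell=\lceil4/\eta^6\rceil$. This takes time $(n+m)^{O(\ell)}$.

Since $1-\theta^2\ge\eta$, Lemma 4 gives $\mathrm E[(K_s-\kappa)^2]\le\eta^2n^2$. So the deviation $D=|K_1-\kappa|+|K_2-\kappa|$ satisfies
$$\mathrm E[D]\le2\eta n .$$

Multiply the vectors $a$ and $b$ by $k/(\kappa+D)\le1$. Each resulting vector has entries in $[0,1]$ with sum at most $k$. Over such vectors, a linear function with nonnegative coefficients is maximized by selecting its $k$ largest coefficients, which is what Step 5 does. Hence $w\ge k\hat w/(\kappa+D)$. The output is feasible, so $w\le w^{OPT}$ and
$$k\hat w\le(\kappa+D)\,w\le\kappa w+D\,w^{OPT}.$$
Take expectations and divide by $n$. By Lemma 3,
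$$\frac\kappa n\,\mathrm E[w]\ge(\rho\theta^2\delta-2\eta)\,w^{OPT}\ge(\rho\delta-3\eta)\,w^{OPT},$$
where the last step uses $\theta^2\ge1-2\eta$ and $\rho\delta\le1/2$.

Let $\gamma=\rho\delta+(1-\rho)/2$. Then $\rho\delta=R\gamma$, $R\le1$ and $\kappa/n\le\gamma+\eta/2$. It follows that
$$\mathrm E[w]\ge\frac{R\gamma-3\eta}{\gamma+\eta/2}\,w^{OPT}\ge\Big(R-\frac{7\eta}{2\gamma}\Big)w^{OPT}\ge\Big(R-\frac{7\eta}{1-\rho}\Big)w^{OPT}\ge(R-\epsilon)\,w^{OPT}.\quad■$$

At $\delta=1/2$ we have $R=\rho$. Any better bias rule for Max Bisection would therefore improve (2-CSP$_{2k}$) by the same amount.

The quantity $R$ increases with both $\rho$ and $\delta$. For $\rho=0.8776$, it exceeds $0.826$, $0.781$, $0.589$ and $0.5009$ at $\delta=1/3$, $1/4$, $1/10$ and $0.07$, respectively. Applying Lemma 5 to the rule of Fact 1, with $\epsilon\le\rho-0.8776$ in the case $n=2k$, we reach our main result.

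**Theorem 1** *(2-CSP$_{2k}$), and more generally (2-CSP) with $k\ge n/2$, has a randomized polynomial-time algorithm whose expected value is at least $0.8776\,w^{OPT}$. For $k=\delta n\le n/2$ and every fixed $\epsilon>0$, the expected ratio*
$$\frac{1.7552\,\delta}{1.7552\,\delta+0.1224}-\epsilon$$
*is achievable in randomized polynomial time. In particular, a constant ratio greater than $1/2$ is achievable whenever $k\ge0.07n$.*
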